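# How many forward passes make a pretrained Transformer efficient at every population?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pretraining controls the error of an amortised estimator on most simulated populations, whereas frequentist inference asks for a guarantee at every population. For Transformers trained with the true parameter as the only label, the known guarantee at a fixed population needs exponentially many pretraining samples. We show that this cost can be exchanged for forward passes, and we determine the rate of exchange. Suppose that a network is nearly efficient, at sample size $N$, on all but a fraction $\delta$ of simulated tasks. Then order $1+\log N/\log\log(1/\delta)$ passes on randomly thinned copies of the data give a semiparametrically efficient estimator and an asymptotically exact Wald interval, uniformly over Sobolev balls of smoothness $s>d/2$. The same procedure serves every analytic estimand and uses no influence function, nuisance estimate or retraining. The number of passes is optimal up to a constant factor, over all priors and all procedures that know the estimand only through the network, and the threshold $d/2$ cannot be lowered. We also prove that empirical risk minimisation under one fixed prior supplies the required accuracy. In particular, polynomially many pretraining samples and $O(\log N/\log\log N)$ passes suffice for uniformly efficient inference.

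*Keywords:* amortised inference, random self-reduction, semiparametric efficiency, test-time computation, Transformer

## 1 Introduction

Efficient semiparametric estimators are usually built one estimand at a time, from an efficient influence function (EIF) and fitted nuisance functions (Bickel et al., 1993; Chernozhukov et al., 2018). In return, their confidence intervals are valid uniformly over a nonparametric class of populations. Prior-data fitted networks (Müller et al., 2022) replace this construction by pretraining on simulated data. Their loss, however, is an average over a prior, and the population that an analyst faces has prior probability zero.

Yan et al. (2026) quantified this difficulty. They proved that a Transformer trained on true parameter labels is efficient for a family of estimands, in probability over populations, after polynomially many pretraining samples. At a fixed population, their guarantee needs $\exp(CK^2\log N)$ samples, where the dimension $K$ of the prior is a power of the sample size $N$. They also showed that exponentially many samples are necessary if a single forward pass of every approximate empirical risk minimiser is to be efficient. Their result requires smoothness $s>3d/2$ in $d$ dimensions and a prior that grows with $N$. They asked whether a prior that does not grow can be used, and whether a family of estimands can be served under weaker prior requirements without EIF corrections.

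We answer these questions by allowing the frozen network to be evaluated several times.

- Methodologically, we give a correction that does not depend on the estimand. It deletes a small, randomly tilted fraction of the observations, so that the remainder resembles a pretraining sample. It evaluates the network at several strengths of the tilt and extrapolates to strength zero.
- Theoretically, we determine how many passes are needed.
  (i) Under a fixed Gaussian series prior, pretraining produces a network that is nearly efficient on all but a small fraction $\delta$ of simulated tasks (Theorems 1 and 2).
  (ii) Any such network becomes efficient at every population of smoothness $s>d/2$ after
  $$M\asymp 1+\frac{\log N}{\log\log(1/\delta)}$$
  passes (Theorem 3). Thus $\exp(N^{C/M})$ pretraining samples suffice for a large fixed $M$, and polynomially many suffice for $M\asymp\log N/\log\log N$.
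  (iii) No choice of prior or of adaptive procedure improves this order, and below smoothness $d/2$ even unlimited passes can fail (Theorem 4).

Section 2 describes the procedure, Section 3 states the results and Section 4 discusses their scope. The supplementary material contains related work, examples and all proofs.

## 2 Framework and methodology

### 2.1 Problem setup

We use the model of Yan et al. (2026), with real coordinates mapped to the unit interval by the normal distribution function $\Phi$. An observation lies in $\mathcal Z=[0,1)^d\times\mathcal Z_D$, where $[0,1)^d$ is treated as a torus and $\mathcal Z_D$ is finite. Let $\mathbb P_0$ be uniform on $\mathcal Z$ and let $\|\cdot\|_p$ be the $L_p(\mathbb P_0)$ norm. Let $(1,b_1,b_2,\dots)$ be the real orthonormal trigonometric basis, ordered by frequency. Then $\|b_k\|_\infty\le C_\infty$, and the largest coordinate frequency of $b_k$ is of order $k^{1/d}$. Write $b_{(K)}=(b_1,\dots,b_K)^{\mathsf T}$.

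A continuous function $w$ defines a population by $d\mathbb P_w\propto e^w\,d\mathbb P_0$. For $w=\sum_{k\ge1}\theta_kb_k$, put $\|w\|_{H^s}^2=\sum_k k^{2s/d}\theta_k^2$. Fix $B>2$ and $\Xi>0$, and define
$$\mathcal W=\{w:\|w\|_\infty\le B\},\qquad \mathcal W_s(\Xi)=\{w:\ \mathbb P_0w=0,\ \|w\|_{H^s}\le\Xi,\ \|w\|_\infty\le B-2\}.$$

Each query $q$ in a set $\mathcal Q$ of at most $N$ elements specifies a real estimand $\beta_q(w)=\beta_q(\mathbb P_w)$. Its EIF $\psi_{q,w}$ is determined by $\mathbb P_w\psi_{q,w}=0$ and
$$\partial_z\beta_q(w+zh)|_{z=0}=\mathbb P_w(\psi_{q,w}h)\quad\text{for continuous }h,$$
and its efficiency bound is $V_q(w)=\mathbb P_w\psi_{q,w}^2$.

We observe $\mathcal D_N=(Z_1,\dots,Z_N)$, drawn independently from $\mathbb P_\star=\mathbb P_{w_\star}$ for an unknown $w_\star\in\mathcal W_s(\Xi)$. Empirical means are denoted by $\mathbb P_N$, or by $\mathbb P_n$ for a sample of size $n$.

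### 2.2 Pretraining and inference procedure

Let $s>d/2$ and $a=s/d$, and consider the Gaussian series
$$G=\sum_{k\ge1}k^{-a}\xi_kb_k,\qquad \xi_k\overset{\rm i.i.d.}{\sim}\mathcal N(0,1).$$

**Step 1: Simulate tasks.** Draw $q\in\mathcal Q$, a scale $t\in(0,1)$ and an integer $n\in[N/2,N]$, independently and uniformly. Draw $w$ from the law of $tG$ conditioned on $\mathcal W$, and then $\mathcal D_n\sim\mathbb P_w^{\otimes n}$. Let $\pi$ denote the law of this task. The prior on populations does not depend on $N$.

**Step 2: Pretrain.** A *rule* $f=(f^\beta,f^V)$ is a measurable map from $(\mathcal D_n,q,t)$ to $[-C_\beta,C_\beta]\times[v_-,v_+]$. Its loss on a task is the Gaussian score
$$\tfrac12\log f^V+\frac{n\{\beta_q(w)-f^\beta\}^2}{2f^V}.\tag{2.1}$$
An *approximate minimiser* is a member of the Transformer class $\mathcal F_{\rm TF}$ of Section B.1 whose average loss on $T$ independent tasks is within $\epsilon_{\rm opt}$ of the infimum over the class.

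**Step 3: Thin the evaluation sample.** Given a small $\eta>0$, put
$$L=\lceil\log N/\log(1/\eta)\rceil,\qquad M=3L.$$
Independently draw $G$ conditioned on $\|G\|_\infty\le1/\eta$, $t_0\sim\mathrm{Unif}[\eta^4,2\eta^4]$ and $r\sim\mathrm{Unif}[1-2\eta,1-\eta]$. Define retention probabilities and scales by
$$p_t(z)=re^{tG(z)},\qquad t_j=t_0(1+j/M),\quad j=1,\dots,M.$$

Partition $\mathcal Z$ into cells, each the product of a cube of side $1/\lceil N^{1/(4d)}\rceil$ and a point of $\mathcal Z_D$. For each cell $A$, draw one standard normal variable $\zeta_A$, which all passes share. Let $F_{A,j}$ be the distribution function of a sum of independent $\mathrm{Bernoulli}\{p_{t_j}(Z_i)\}$ variables over the $Z_i\in A$. Draw indicators $(I_{ij})_{Z_i\in A}$ from this Bernoulli law, conditioned on their sum being $F_{A,j}^{-1}\{\Phi(\zeta_A)\}$. Let $\mathcal D^{(j)}=(Z_i:I_{ij}=1)$, and let $n_j$ be its size.

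**Step 4: Evaluate and extrapolate.** Compute $(y_j,v_j)=f(\mathcal D^{(j)},q,t_j)$, using $(0,v_-)$ if $n_j<N/2$. Among polynomials $Q$ of degree less than $L$, let $\widehat Q$ minimise the $2L$th smallest of the residuals $|y_j-Q(t_j)|$. Return
$$\widetilde\beta=\widehat Q(0),\qquad \widetilde V=\operatorname{median}_j v_j,\qquad \widetilde{\mathcal C}_N=\big[\widetilde\beta\pm \Phi^{-1}(1-\alpha/2)(\widetilde V/N)^{1/2}\big].$$

Each $\mathcal D^{(j)}$ is an exact sample from $\mathbb P_{w_\star+t_jG}$, although $w_\star$ is unknown. The law of this random population overlaps with the prior, so the average accuracy of the network applies to it. Extrapolation would amplify independent thinning noise far beyond $N^{-1/2}$. The shared variables $\zeta_A$ prevent this by making the noise itself nearly analytic in $t$.

## 3 Theoretical results

Let $\omega(g,x)=\sup_{|u|_\infty\le x}\|g(\cdot+u)-g\|_2$, where translations act on the torus. Constants $c,C>0$ may change between occurrences. They depend only on $\mathcal Z$, $s$, $B$, $\Xi$, the exponent $\kappa$ below and the constants in the following assumptions.

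**Assumptions.** There are $\rho,\gamma\in(0,1]$, $C_\beta<\infty$ and $0<v_-<v_+<\infty$ such that the following hold for all $q\in\mathcal Q$ and $w,w'\in\mathcal W$.

- **(A1)** For continuous $h$ with $\|h\|_\infty\le1$, the maps $z\mapsto\beta_q(w+zh)$ and $z\mapsto\psi_{q,w+zh}\in L_2(\mathbb P_0)$ extend holomorphically to $|z|<\rho$, where their norms are at most $C_\beta$.
- **(A2)** We have $\|\psi_{q,w}\|_p\le C_\beta p$ for $p\ge2$, $\ \|\psi_{q,w}-\psi_{q,w'}\|_2\le C_\beta\|w-w'\|_2$, and $\omega(\psi_{q,w},x)\le C_\beta\{x^\gamma+\omega(w,x)\}$.
- **(A3)** We have $v_-\le V_q(w)\le v_+$.
- **(A4)** For $w$ in the span of $b_{(K)}$, a Boolean circuit of size $(2K/\zeta)^C$ computes $\beta_q(w)$ to accuracy $\zeta\in(0,1)$ from the binary digits of the coefficients.

Section C verifies these conditions for average and group treatment effects, counterfactual distribution functions, partially linear projections and mean survival times.

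**Definition 1.** The error of a rule on a task is
$$e(f)=\sqrt N\,|f^\beta-\beta_q(w)-\mathbb P_n\psi_{q,w}|+|f^V-V_q(w)|.$$
For $\kappa\in(0,1/2)$, the rule is *$(\kappa,\delta)$-accurate* if, for every $q$,
$$\pi\{t>N^{-\kappa},\ \|w\|_\infty<B-1,\ e(f)>N^{-\kappa}\mid q\}\le\delta.$$

Accuracy concerns simulated tasks only. On the exceptional tasks, the rule may behave arbitrarily.

### 3.1 Accuracy of the target and of the Transformer

Let $\mathcal E_q(f)$ be the expectation of (2.1) given $q$, minus its infimum over all rules.

**Theorem 1 (Small excess risk implies accuracy).** *Suppose that $s>d/2$ and (A1)–(A3) hold. There is $\kappa_0\in(0,1/4)$ such that, for every $\kappa\in(0,\kappa_0]$ and all large $N$, every rule $f$ is $(\kappa,\delta)$-accurate with*
$$\delta=\exp(-N^\kappa)+CN^{2\kappa}\max_q\mathcal E_q(f).$$

Draws from the prior have smoothness only about $s-d/2$, which may be arbitrarily small. Theorem 1 shows that the Bayes rule is nevertheless efficient, with an exponentially small failure probability.

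**Theorem 2 (Accuracy of the Transformer).** *Suppose in addition that (A4) holds. There are $C_1,C_2$ such that the following is true for large $N$ and every $\varepsilon\in(0,1/N]$. Let the depth, widths and coefficient bound of $\mathcal F_{\rm TF}$ equal $\lceil\varepsilon^{-C_1}\rceil$, and let $T\ge\varepsilon^{-C_2}$ and $\epsilon_{\rm opt}\le\varepsilon^3$. Then, with probability at least $1-\varepsilon$, every approximate minimiser is $(\kappa,\varepsilon+e^{-N^\kappa})$-accurate.*

### 3.2 Efficiency at every population

The main theorem makes no assumption about how the rule was built or trained.

**Theorem 3 (Uniform efficiency).** *Suppose that $s>d/2$ and (A1)–(A3) hold. Let $\kappa\in(0,1/2)$ and $\delta=\delta_N\to0$, and run Steps 3 and 4 with*
$$\eta=\max\big[\{\log(1/\delta)\}^{-1/10},\,N^{-\kappa/4}\big].$$
*The number of passes satisfies*
$$M\le3+\max\Big\{\frac{30\log N}{\log\log(1/\delta)},\ \frac{12}{\kappa}\Big\}.$$
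*Uniformly over $(\kappa,\delta)$-accurate rules $f$, populations $w_\star\in\mathcal W_s(\Xi)$ and queries $q\in\mathcal Q$,*
$$\widetilde\beta=\beta_q(w_\star)+\mathbb P_N\psi_{q,w_\star}+o_P(N^{-1/2}),\qquad \widetilde V=V_q(w_\star)+o_P(1),\tag{3.1}$$
*and $\Pr\{\beta_q(w_\star)\in\widetilde{\mathcal C}_N\}\to1-\alpha$.*

The probabilities refer only to the evaluation sample and the randomisation in Step 3. In particular, the population may be chosen after inspecting the network. Taking $\varepsilon=T^{-1/C_2}$ in Theorem 2 gives the following consequence.

**Corollary 1.** *Suppose that $s>d/2$, (A1)–(A4) hold and $T\ge N^{C_2}$. With probability at least $1-1/N$ over pretraining, the conclusions of Theorem 3 hold for every approximate minimiser in Theorem 2, with*
$$M\le C\,(1+\log N/\log\log T).$$

**Table 1.** Sufficient resources for efficiency at a fixed population, with true parameter labels.

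| Passes | Prior | Smoothness | Pretraining samples |
|---|---|---|---|
| $1$ (Yan et al., 2026) | grows with $N$ | $s>3d/2$ | $\exp(CK^2\log N)$, $K\gg N^{d/(2s)}$ |
| large constant $M$ | fixed | $s>d/2$ | $\exp(N^{C/M})$ |
| $O(\log N/\log\log N)$ | fixed | $s>d/2$ | $N^{C}$ |

### 3.3 Optimality of the number of passes

We now take a single query and allow *any* prior on $(t,n,w)$ with $N/2\le n\le N$ and $w\in\mathcal W$. The prior may depend on $N$, and $t$ may be arbitrary side information.

Call a pair $(\beta,f)$ *admissible* if $\beta$ satisfies (A1)–(A3) and $\pi\{e(f)>N^{-\kappa}\}\le\delta$. This asks more of $f$ than Definition 1 does. We fix $\rho\le1/4$, a sufficiently small $v_-$ and sufficiently large $C_\beta,v_+$, so that the mean $\mathbb P_wb_1$ satisfies the assumptions with strict slack.

An *$M$-pass procedure* is a randomised algorithm that sees $\mathcal D_N$, evaluates $f$ at $M$ adaptively chosen inputs and returns an estimate $\check\beta$. It may know the prior and all constants, and its inputs to $f$ are unrestricted. Its only access to the estimand is through $f$. We say that it *fails at level $c$* if some admissible pair and some $w_\star\in\mathcal W_s(\Xi)$ satisfy
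$$\Pr\{|\check\beta-\beta(w_\star)|\ge N^{-1/2+c}\}\ge1/2.$$

**Theorem 4 (Lower bounds).** *Let $\delta=\delta_N\to0$.*

*(i) For every $s>0$ and $\kappa\in(0,1/2)$, there is $c>0$ such that, for large $N$ and every prior, every procedure with $1\le M\le c\log N/\log\log(1/\delta)$ fails at level $c$.*

*(ii) For every $s\in(0,d/2)$, there is $c>0$ such that, if $\kappa\le c$ and $\log(1/\delta)\le N^c$, then, for large $N$ and every prior, every procedure fails at level $c$, whatever its number of passes.*

Theorems 3 and 4(i) identify the order $1+\log N/\log\log(1/\delta)$ for every sequence $\delta\to0$. With a smaller order of passes, even root-$N$ consistency is lost.

## 4 Discussion

Efficiency on most simulated tasks implies efficiency at every smooth population, provided that the network may be evaluated a few times. The correction touches only the data, and one collection of thinned samples serves all queries.

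The results have several limits. As in Yan et al. (2026), we assume that the empirical risk can be nearly minimised. The simulator's scale $t$ is supplied to the network as an input. The exponents in Theorem 2 are not optimised, and under polynomial pretraining our bound on the remainder in (3.1) improves on $N^{-1/2}$ only by a power of $\log N$. We report no experiments and make no claim about small samples.

Analyticity covers counterfactual distribution functions but not their quantiles. Remark F.1 shows that it cannot be replaced by bounds on finitely many derivatives. Finally, Theorem 4 concerns what follows from accuracy alone, and it does not restrict methods that use a formula for the estimand. The case $s=d/2$ and the best constant in the number of passes remain open.

---

# Supplementary material

Section A reviews related work, Section B describes the architecture and the prior, and Section C treats examples. Sections D, E and F prove the results of Sections 3.1, 3.2 and 3.3. Throughout, $N$ is large and the index $q$ is usually suppressed.

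## A Related work

**Pretrained networks for semiparametric inference.** The closest work is Yan et al. (2026), from which we take the model, the loss and the architecture. Our lower bound develops their Proposition F.2, which alters a network near a rarely simulated population. Melnychuk et al. (2026a) apply an EIF correction after pretraining, and Melnychuk et al. (2026b) correct the labels or the prior. Zhang (2026) trains on EIF-corrected labels for the average treatment effect and transfers the resulting bounds to mechanisms covered by the prior. These corrections are specific to an estimand.

**Semiparametric estimation.** The condition $s>d/2$ corresponds to the $o(N^{-1/4})$ nuisance rate of Chernozhukov et al. (2018). Higher order influence functions go below it for particular estimands (Robins et al., 2008). They use the form of the estimand, so Theorem 4(ii) does not apply to them. Castillo and Rousseau (2015) give general conditions for efficient posteriors at a fixed population.

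**Techniques.** Recovering a polynomial at a given point from its values on a random line is due to Beaver and Feigenbaum (1990) and Lipton (1991). Blum et al. (1993) developed self-correction of programs, and Gemmell and Sudan (1992) used error correction to tolerate many wrong answers. Goldwasser et al. (2024) applied these ideas to learned predictors whose labels are close to polynomials in finite dimension. In our problem, the point is an unknown element of an infinite-dimensional space, it is seen only through a sample, and the first order variance must be preserved.

The Gaussian change of measure resembles randomised smoothing (Cohen et al., 2019). Adding noise and extrapolating it away recalls Cook and Stefanski (1994). In the proof of Theorem 1, the corrected posterior draw is related to that of Yiu et al. (2023), and posterior integration by parts is used for semiparametric limits by Rosa (2026).

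## B Prior and Transformer architecture

### B.1 Transformer architecture

The class $\mathcal F_{\rm TF}$ is that of Definition B.5 of Yan et al. (2026), with one attention head, masked to attend to the observation rows. It has one row per observation and a query row, which here encodes $(q/|\mathcal Q|,t,n/N)$ for $\mathcal Q=\{1,\dots,|\mathcal Q|\}$. Each block applies residual attention and a residual GELU layer. The output is an affine function of the query row, clipped to $[-C_\beta,C_\beta]\times[v_-,v_+]$. We use two results from that paper.

- **(T1)** (Lemma F.8.) GELU layers of depth $C\log(CK/\zeta)$, width $CK$ and coefficient bound $(CK/\zeta)^C$ approximate $b_{(K)}$ uniformly to accuracy $\zeta$.
- **(T2)** (Lemma F.14.) If the depth, widths and coefficient bound are at most $W$, the losses of $\mathcal F_{\rm TF}$ have a uniform $\zeta$-cover of log cardinality at most $CW^C\log(NW/\zeta)$.

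### B.2 Properties of the prior

On $\mathcal W$, densities lie in $[e^{-2B},e^{2B}]$. Orthonormality therefore gives
$$cI\preceq\operatorname{Cov}_{\mathbb P_w}(b_{(K)})\preceq CI.\tag{B.1}$$
By (A1) and (A2), $\beta$ and $V$ are $C$-Lipschitz on $\mathcal W$ in the supremum norm.

Write $[X]_p=(\mathbb E|X|^p)^{1/p}$. Let $G_K$ be the $K$th partial sum of $G$, with $G_\infty=G$, and put $s_0=\min\{1,(s-d/2)/2\}$. Let $\Pi_J$ be the $L_2(\mathbb P_0)$ projection on the span of $1,b_1,\dots,b_J$. Let $\bar g$ be obtained by replacing $g$ by its $\mathbb P_0$-average on each cell of Step 3.

**Lemma B.1.** *For $p\ge2$, $t\in(0,1]$ and $1\le J\le K\le\infty$, the following hold.*

*(i) $\big[\|G_K-G_J\|_\infty\big]_p\le C\sqrt p\,J^{-c}$ and $\big[\|G\|_{H^{s_0}}\big]_p\le C\sqrt p$.*

*(ii) $\Pr(\|tG_K\|_\infty\le1)\ge c$, and $\Pr(|\,\|tG\|_\infty-B|\le x)\le Cx$ for $x>0$.*

*(iii) For mean zero $w\in\mathcal W$,*
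$$\|\psi_w-\Pi_J\psi_w\|_2\le CJ^{-c}(1+\|w\|_{H^{s_0}}),\qquad \|\psi_w-\bar\psi_w\|_2\le CN^{-c}(1+\|w\|_{H^{s_0}}).$$

*Proof.* (i) The terms of $G_K-G_J$ with $2^j<k\le2^{j+1}$ form a trigonometric polynomial of degree at most $C2^{j/d}$. By Bernstein's inequality, its supremum is at most twice its maximum on a grid of $C2^j$ points. Its value at each point is Gaussian with variance at most $C2^{j(1-2a)}$. The supremum thus has $[\cdot]_p$ norm at most $C\sqrt{p+j}\,2^{j(1/2-a)}$, and we sum over $j$ using $a>1/2$. The second bound follows from Minkowski's inequality and $\sum_kk^{2(s_0-s)/d}<\infty$.

(ii) We use standard properties of Gaussian measures (Bogachev, 1998). Anderson's inequality gives $\Pr(\|tG_K\|_\infty\le1)\ge\Pr(\|G\|_\infty\le1)>0$. The function $x\mapsto\log\Pr(\|tG\|_\infty\le x)$ is concave, nondecreasing and bounded on $[1,\infty)$, uniformly in $t$. It is therefore uniformly Lipschitz on $[3/2,\infty)$, and so is its exponential.

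(iii) Parseval's identity gives $\omega(w,x)\le Cx^{s_0}\|w\|_{H^{s_0}}$. Averaging $\|g(\cdot+u)-g\|_2^2$ over $u$ in a cube gives $\|g-\Pi_Jg\|_2\le C\omega(g,J^{-1/d})$ for large $J$, and $\|g-\bar g\|_2\le C\omega(g,N^{-1/(4d)})$. Now apply (A2). $\square$

Let $\pi^K$ be defined as $\pi$, with $G_K$ in place of $G$.

**Lemma B.2.** *For each $q$, the risks of any rule under $\pi$ and $\pi^K$ differ by at most $CN^2K^{-c}$. For fixed $N$ and $f$, the law of $(t,\|w\|_\infty,e(f))$ under $\pi^K$ converges weakly to its law under $\pi$ as $K\to\infty$.*

*Proof.* Given $t$, generate $w$ and $w^K$ by rejection sampling from the same sequence of copies of $G$. By Lemma B.1, the accepted indices differ with probability at most $C(x+x^{-1}K^{-c})$ for every $x>0$. Optimising over $x$ gives $\mathbb E\|w-w^K\|_\infty\le CK^{-c}$.

Given both populations, couple the samples so that they differ with probability at most $CN\|w-w^K\|_\infty$. The loss is bounded by $CN$ and is $CN$-Lipschitz in the label, which proves the first claim. On the event that the samples agree, (A2) bounds the expected difference between the two errors by $C\sqrt N K^{-c}$. This proves the second. $\square$

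## C Semiparametric examples

We use the formulas in Section C of Yan et al. (2026) for average and group treatment effects, coordinates of partially linear projections and restricted mean survival times. Replacing the outcome $Y$ by $1\{Y\le y\}$ in one treatment arm, with $y$ in a compact set, gives counterfactual distribution functions.

Write an observation as $(x,o)$, where $x$ denotes the covariates. Let $\mathsf m_w(x)$ collect the finitely many integrals $\int g(o)e^{w(x,o)}\,\mathbb P_0(do)$ that define the relevant conditional moments. Let $\mathsf c_w$ collect the required integrals, over rectangles in $x$, of rational functions of $\mathsf m_w(x)$. In every example, $\beta(w)$ is a rational function of $\mathsf c_w$ and
$$\psi_w(x,o)=\sum_i g_i(o)\,1_{R_i}(x)\,\phi_i\{\mathsf m_w(x),\mathsf c_w\}.$$
The sum is finite, the $R_i$ are rectangles and the $\phi_i$ are rational. All denominators are bounded away from zero on $\mathcal W$, by the density bounds. Each factor $g_i1_{R_i}$ is bounded by $C(1+|Y|)$ and has $L_2$ modulus of continuity of Hölder order at least $1/4$.

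The map $z\mapsto\mathsf m_{w+zh}$ is entire with values in $L_\infty$ and moves by $O(|z|)$ near zero. This gives (A1) for small $\rho$. The Cauchy–Schwarz inequality gives $\|\mathsf m_w-\mathsf m_{w'}\|_2\le C\|w-w'\|_2$ and $\omega(\mathsf m_w,\cdot)\le C\omega(w,\cdot)$. Since $x$ and $o$ are independent under $\mathbb P_0$ and $Y$ has Gaussian tails, (A2) follows with $\gamma=1/4$.

The outcome, or the first event indicator in the survival example, has conditional variance bounded below. This gives (A3). Riemann sums on grids of polynomial size give (A4).

## D Proofs for Section 3.1

### D.1 Proof of Theorem 1

We prove the bound under $\pi^K$, uniformly in $K\ge N$. The event in Definition 1 is open in $(t,\|w\|_\infty,e(f))$, so Lemma B.2 then gives the bound under $\pi$.

Put $J=\lceil N^{1/(8a+12)}\rceil$, and fix $q$, $n$ and $t\in[1/J,1]$. Write $w=\sum_{k\le K}\theta_kb_k$. On the convex body $\Theta=\{\theta:\|w\|_\infty\le B\}$, the posterior density is proportional to $e^{-U}$, where
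$$U(\theta)=n(\log\mathbb P_0e^w-\mathbb P_nw)+\frac1{2t^2}\sum_{k\le K}k^{2a}\theta_k^2.\tag{D.1}$$
Let $\mathbb E_{\mathcal D}$ denote posterior expectation, and put $m_\pi=\mathbb E_{\mathcal D}\beta$ and $S_\pi=n\mathbb E_{\mathcal D}(\beta-m_\pi)^2$. Let $w'$ be a posterior draw, independent of $w$ given the data. Then $(w',\mathcal D_n)$ and $(w,\mathcal D_n)$ have the same law. Below, $[\cdot]_p$ refers to the joint law of all three, and $p\ge4$.

**Step 1: Concentration.** By (B.1), $\nabla^2U\succeq cNI$ on $\Theta$. The posterior therefore satisfies a logarithmic Sobolev inequality with constant $C/N$, by the Bakry–Émery criterion (see the proof of Lemma E.3 of Yan et al., 2026). The moment inequality of Aida and Stroock (1994) then gives, for Lipschitz $g$,
$$\mathbb E_{\mathcal D}|g-\mathbb E_{\mathcal D}g|^p\le(Cp/N)^{p/2}\,\mathbb E_{\mathcal D}|\nabla g|^p.\tag{D.2}$$
Apply this to $\beta$, whose gradient is bounded, and to $\theta_1,\dots,\theta_J$. Bounding the remaining terms of $w$ and $w'$ by Lemma B.1, we obtain
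$$S_\pi\le C,\qquad[\beta(w)-m_\pi]_p\le C\sqrt{p/N},\qquad\big[\|w-w'\|_\infty\big]_p\le C\sqrt p\,N^{-c}.\tag{D.3}$$

**Step 2: A nearly constant function.** Define
$$u_k=\mathbb P_0(\psi_wb_k),\qquad u_w=\sum_{k\le J}u_k(b_k-\mathbb P_wb_k),\qquad H(w)=\beta(w)+\mathbb P_nu_w.$$
The function $\psi_w-u_w$ is $\psi_w-\Pi_J\psi_w$ centred under $\mathbb P_w$. Hence Lemma B.1 gives
$$\big[\|\psi_w-u_w\|_2\big]_p\le C\sqrt p\,N^{-c}.\tag{D.4}$$
Let $\Delta_k=(\mathbb P_n-\mathbb P_w)b_k$. Almost everywhere, the derivative of $H$ in a direction $h$ equals
$$\mathbb P_w\{(\psi_w-u_w)h\}+\sum_{k\le J}\Delta_k\,\partial_hu_k.$$
By (A2), $|\nabla H|\le C\|\psi_w-u_w\|_2+C(\sum_{k\le J}\Delta_k^2)^{1/2}$. Since $[\Delta_k]_p\le C\sqrt{p/N}$, (D.2) and (D.4) yield
$$[H(w)-\mathbb E_{\mathcal D}H]_p\le Cp\,N^{-1/2-c}.\tag{D.5}$$

For fixed $w$ and centred $g$, Rosenthal's inequality (Johnson et al., 1985) states that
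$$[\mathbb P_ng]_p\le Cp\,(n^{-1/2}\|g\|_2+n^{-1+1/p}\|g\|_p).$$
We apply it conditionally on $w$, using $\|\psi_w\|_p+\|u_w\|_\infty\le C(p+\sqrt J)$ and (D.4). This gives
$$[\mathbb P_n(\psi_w-u_w)]_p\le Cp^2N^{-1/2-c},\qquad[\mathbb P_nu_w]_p\le Cp^2N^{-1/2}.\tag{D.6}$$

**Step 3: The posterior mean.** The cutoff $\chi(w)=\min(1,B-\|w\|_\infty)$ vanishes on $\partial\Theta$, and $-\partial_kU=n\Delta_k-k^{2a}\theta_k/t^2$. Integrating $\sum_{k\le J}\partial_k(g\chi u_ke^{-U})$ over $\Theta$ gives, for Lipschitz $g$,
$$n\,\mathbb E_{\mathcal D}(g\chi\,\mathbb P_nu_w)=-\mathbb E_{\mathcal D}\Big(\chi\sum_{k\le J}u_k\partial_kg\Big)+\mathbb E_{\mathcal D}(gR),\tag{D.7}$$
where
$$R=\sum_{k\le J}\{\chi u_kk^{2a}\theta_k/t^2-\partial_k(\chi u_k)\},\qquad|R|\le CJ^{2a+3}\le CN^{1/4}.$$
Taking $g=1$ shows that $|\mathbb E_{\mathcal D}(\chi\mathbb P_nu_w)|\le CN^{-3/4}$.

On the event $\mathcal I=\{\|w\|_\infty<B-1\}$, we have $1-\chi(w')\le\|w-w'\|_\infty$. Therefore
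$$1_{\mathcal I}|\mathbb E_{\mathcal D}H-m_\pi|\le CN^{-3/4}+\mathbb E\big(\|w-w'\|_\infty|\mathbb P_nu_{w'}|\ \big|\ w,\mathcal D_n\big).$$
By Hölder's inequality, (D.3), (D.5) and (D.6),
$$[1_{\mathcal I}\{H(w')-m_\pi\}]_p+[1_{\mathcal I}\{m_\pi-\beta(w)-\mathbb P_n\psi_w\}]_p\le Cp^3N^{-1/2-c}.\tag{D.8}$$

**Step 4: The posterior variance.** Put $X=\beta(w')-m_\pi$. Then
$$S_\pi=n\mathbb E_{\mathcal D}\big(X\{H(w')-m_\pi\}\big)-n\mathbb E_{\mathcal D}\big(X\{1-\chi(w')\}\mathbb P_nu_{w'}\big)-n\mathbb E_{\mathcal D}\big(X\chi(w')\mathbb P_nu_{w'}\big).$$
On $\mathcal I$, the first two terms have $[\cdot]_p$ norm at most $Cp^4N^{-c}$, by (D.3), (D.6) and (D.8). By (D.7) with $g=\beta-m_\pi$, the last term, including its sign, equals
$$\mathbb E_{\mathcal D}\{\chi(w')\mathbb P_{w'}(\psi_{w'}u_{w'})\}+O(N^{-1/4}).$$
On $\mathcal I$, this integrand differs from $V(w)$ by at most $C\|w-w'\|_\infty+C\|\psi_{w'}-u_{w'}\|_2$.

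Let $f_\pi=(m_\pi,\operatorname{clip}S_\pi)$, with clipping to $[v_-,v_+]$. By (A3), clipping does not increase the error. We have shown that, for some $c_1\in(0,1)$ and all $p\ge4$,
$$[1_{\mathcal I}\,e(f_\pi)]_p\le Cp^4N^{-c_1}.$$
Take $\kappa_0=\min\{c_1/6,1/(8a+12)\}$ and $p=N^\kappa$. For every $t>N^{-\kappa}$, Markov's inequality gives
$$\Pr\{\mathcal I,\ e(f_\pi)>N^{-\kappa}/2\}\le(CN^{5\kappa-c_1})^p\le e^{-N^\kappa}.\tag{D.9}$$

**Step 5: A general rule.** The posterior expected loss of an output $(y,v)$ is $\{\log v+S_\pi/v+n(y-m_\pi)^2/v\}/2$. Its first two terms are strongly convex in $1/v$ on the output range. The minimiser is $f_\pi$, and the conditional excess loss lies between
$$c\{N(y-m_\pi)^2+(v-\operatorname{clip}S_\pi)^2\}\quad\text{and}\quad C\{N(y-m_\pi)^2+|v-\operatorname{clip}S_\pi|\}.\tag{D.10}$$
Hence $|e(f)-e(f_\pi)|>N^{-\kappa}/2$ has probability at most $CN^{2\kappa}\mathcal E_q(f)$. Together with (D.9), this proves the theorem. $\square$

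### D.2 Proof of Theorem 2

Here *polynomial* means bounded by a fixed power of $1/\varepsilon$. By Lemma B.2, we can choose a polynomial $K\ge N$ such that all risks under $\pi$ and $\pi^K$ differ by at most $\varepsilon^4$. We construct a Transformer close to the rule $f_\pi$ of Section D.1. Tasks with $t<\varepsilon^5$ contribute at most $C\varepsilon^4$ to its excess risk and may be ignored.

**Step 1: A randomised circuit.** By (D.1), $f_\pi$ depends on the sample only through $n$ and $x=\mathbb P_nb_{(K)}$. Differentiation under the integral over the bounded set $\Theta$ shows that it has a polynomial Lipschitz constant in $(x,t)$. These inputs may therefore be rounded to inverse polynomial precision.

For a large polynomial $\Lambda$, choose a grid $\mathcal G$ of polynomial size such that $\max_{\mathcal G}|w|\ge(1-1/\Lambda)\|w\|_\infty$ on the span of $b_{(K)}$. Define on $\mathbb R^K$
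$$U_\Lambda=U+\Lambda^3\sum_{z\in\mathcal G}(|w(z)|-B)_+^2.$$
The penalty vanishes on $\Theta$ and exceeds $\Lambda$ outside $(1+3/\Lambda)\Theta$. The body $\Theta$ lies between centred balls of radii $c/\sqrt K$ and $B$, and $U$ has a polynomial Lipschitz constant on $2\Theta$.

Consequently, there is a polynomial $P$, independent of $\Lambda$, with the following properties. Relative to $\int_\Theta e^{-U}$, the mass of $e^{-U_\Lambda}$ on $(1+3/\Lambda)\Theta\setminus\Theta$ is at most $e^{P/\Lambda}-1$, by rescaling. Its mass outside $(1+3/\Lambda)\Theta$ is at most $e^{P-\Lambda}$. Thus the law $\nu\propto e^{-U_\Lambda}$ approximates the posterior in total variation to any inverse polynomial accuracy.

The potential $U_\Lambda$ is $1$-strongly convex, and its gradient has a polynomial Lipschitz constant $\Lambda'$. Theorem 1 of Dalalyan and Karagulyan (2019) states that the law $\nu_i$ of the $i$th Langevin iterate with step $h\le1/\Lambda'$ satisfies
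$$W_2(\nu_i,\nu)\le(1-h)^iW_2(\nu_0,\nu)+1.65\,\Lambda'\sqrt{hK}.$$
Each update is a $(1-h)$-contraction, so numerical errors of size $\zeta$ per step accumulate to at most $\zeta/h$. The gradient can be computed by quadrature in polynomial time, since $d$ is fixed.

We can thus generate approximate posterior draws in polynomial time, shrinking them slightly so that they lie in $\Theta$. We evaluate $\beta_q$ at polynomially many draws by (A4), and take the sample mean and variance. By Hoeffding's inequality, this yields a randomised Boolean circuit of polynomial size that approximates $f_\pi$ within $\varepsilon^5$, with probability at least $1-\varepsilon^5$.

**Step 2: A Transformer.** By (T1), feedforward layers followed by uniform attention write $x$ into the query row, to any inverse polynomial accuracy. Let $\varrho(u)=u_+-(u-1)_+$. Add an independent $\mathrm{Unif}[0,\zeta]$ offset to each of the $K+3$ inputs. For each shifted input $u$, compute $\varrho\{(u-\zeta l)/\zeta^2\}$ at all grid points $\zeta l$ in its range. With probability at least $1-(K+3)\zeta$, these values are bits that encode the rounded inputs.

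The expression $\varrho(5-3u-3u')$ computes the NAND of two bits exactly, even if $u$ and $u'$ carry errors up to $1/6$. Moreover, $\sup_u|\mathrm{GELU}(\lambda u)/\lambda-u_+|\le1/\lambda$. GELU layers with polynomial coefficients therefore simulate the circuit without accumulating error, each gate writing to an unused coordinate.

By (D.10), the excess risk averaged over the offsets and random bits is at most $C\varepsilon^4\le\varepsilon^3$. Some fixed choice of offsets and bits does as well. For large $C_1$, the resulting network belongs to $\mathcal F_{\rm TF}$.

**Step 3: Empirical risk minimisation.** The loss is bounded by $CN$. By (T2) and Hoeffding's inequality, for large $C_2$ all empirical risks are within $\varepsilon^3/2$ of their expectations, with probability at least $1-\varepsilon$. Every approximate minimiser $f$ then satisfies $|\mathcal Q|^{-1}\sum_q\mathcal E_q(f)\le3\varepsilon^3$. Since $|\mathcal Q|\le N$, we have $\max_q\mathcal E_q(f)\le3\varepsilon^2$. Theorem 1 and $CN^{2\kappa}\varepsilon^2\le\varepsilon$ complete the proof. $\square$

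## E Proofs for Section 3.2

**Lemma E.1 (Robust extrapolation).** *Suppose that a polynomial $Q_0$ of degree less than $L$ satisfies $|y_j-Q_0(t_j)|\le x$ for at least $2L$ indices. Then $|\widehat Q(0)-Q_0(0)|\le2(12e)^Lx$.*

*Proof.* The polynomial $\widehat Q$ also has $2L$ residuals at most $x$. As $M=3L$, there are $L$ nodes at which $|\widehat Q-Q_0|\le2x$. All nodes are at most $2t_0$, and consecutive nodes are at least $t_0/M$ apart. The Lagrange weight at zero of the $i$th of these $L$ nodes is therefore at most $(2M)^{L-1}/\{(i-1)!(L-i)!\}$ in absolute value. These bounds sum to $(12L)^{L-1}/(L-1)!\le(12e)^L$. $\square$

*Proof of Theorem 3.* The bound on $M$ follows from its definition. We have $\eta\to0$, so $L=o(\log N)$. Write
$$w_t=w_\star+tG,\qquad\beta_t=\beta(w_t),\qquad\psi_t=\psi_{w_t},\qquad\bar p_t=\mathbb P_\star p_t,\qquad\mathcal H=(G,t_0,r).$$
We show that most passes are answered accurately, and that the accurate answers lie near one analytic curve whose value at zero is efficient.

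**Step 1: Each pass resembles a simulated task.** Fix $j$. Given $(\mathcal H,\mathcal D_N)$, the indicators $I_{ij}$, $i\le N$, are independent Bernoulli variables, because each cell count has the correct marginal law. Hence $n_j\sim\mathrm{Bin}(N,\bar p_{t_j})$ given $\mathcal H$, and
$$\mathcal D^{(j)}\mid(\mathcal H,n_j)\sim\mathbb P_{w_{t_j}}^{\otimes n_j}.$$
Since $\bar p_{t_j}\ge3/4$, we have $\Pr(n_j<N/2)\le e^{-N/8}$. Also $t_j>N^{-\kappa}$ and $\|w_{t_j}\|_\infty\le B-2+4\eta^3<B-1$.

We compare the law of $(t_j,w_{t_j},n_j)$ with the prior, one component at a time.

- The density of $t_j$ is at most $\eta^{-4}$.
- Let $\gamma_t$ be the unconditioned law of $tG$. The event $\|G\|_\infty\le1/\eta$ has probability at least $1/2$. By the Cameron–Martin theorem, the law of $w_t$ is thus at most $2\Lambda_t\gamma_t$, where $\int\Lambda_t^2\,d\gamma_t=\exp(\|w_\star\|_{H^s}^2/t^2)$. On $\mathcal W$, the measure $\gamma_t$ is at most the prior given $t$.
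- Given $(t_j,G)$, the probability $\bar p_{t_j}=r\,\mathbb P_\star e^{t_jG}$ has density at most $2/\eta$. Since $\int_0^1\binom Nn x^n(1-x)^{N-n}dx=1/(N+1)$, each value $n\ge N/2$ has at most $2/\eta$ times its prior probability.

Let $e_j$ be the error of $f$ on the task of pass $j$. The Cauchy–Schwarz inequality and $\log(1/\delta)\ge\eta^{-10}$ give
$$\Pr(n_j\ge N/2,\ e_j>N^{-\kappa})\le4\eta^{-5}\exp\Big(\frac{\Xi^2}{2\eta^8}\Big)\sqrt\delta\le4\eta^{-5}\exp\Big(\frac{\Xi^2}{2\eta^8}-\frac1{2\eta^{10}}\Big)\to0.\tag{E.1}$$

**Step 2: An analytic curve.** Let $\bar\psi_{t,A}$ be the value of $\bar\psi_t$ on the cell $A$, and put
$$\sigma_A(t)=\Big[\sum_{Z_i\in A}p_t(Z_i)\{1-p_t(Z_i)\}\Big]^{1/2},$$
$$X(t)=\sum_{i\le N}p_t(Z_i)\psi_t(Z_i)+\sum_A\bar\psi_{t,A}\,\sigma_A(t)\,\zeta_A,\qquad F(t)=\beta_t+\frac{X(t)}{N\bar p_t}.$$

Condition on $\mathcal H$, and let $t$ be complex with $|t|<\eta^2/10$. Then $\|tG\|_\infty\le\eta/10<\rho$ and $\|p_t-r\|_\infty\le\eta/9$. It follows that $|\bar p_t|\ge1/2$, and that $p_t(1-p_t)$ has positive real part and modulus at most $3\eta$. The principal square root therefore makes $\sigma_A$ holomorphic. By (A1), $F$ is holomorphic on this disc, with values in the square integrable random variables.

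The $\zeta_A$ are independent of each other and of the data, so
$$\mathbb E\Big(\Big|\sum_A\bar\psi_{t,A}\sigma_A(t)\zeta_A\Big|^2\,\Big|\,\mathcal H\Big)\le3\eta N\sum_A|\bar\psi_{t,A}|^2\,\mathbb P_\star(A)\le C\eta N.\tag{E.2}$$
Hence $F$ has conditional $L_2$ norm at most $C$ on the disc. Let $Q_0$ be its Taylor polynomial of degree $L-1$ at zero. Since $t_j\le4\eta^4$, Cauchy's estimates give
$$\mathbb E|F(t_j)-Q_0(t_j)|\le C(40\eta^2)^L\le C\eta^L\le C/N.\tag{E.3}$$
At zero, $p_0\equiv r$. Thus (E.2) gives
$$\mathbb E|Q_0(0)-\beta(w_\star)-\mathbb P_N\psi_{w_\star}|^2\le C\eta/N.\tag{E.4}$$

**Step 3: The influence terms follow the curve.** Fix $j$ and write $t=t_j$. Let $S_j=\sum_iI_{ij}\psi_t(Z_i)$ and $D_A=\sum_{Z_i\in A}\{I_{ij}-p_t(Z_i)\}$. Then
$$S_j-X(t)=\sum_i\{I_{ij}-p_t(Z_i)\}(\psi_t-\bar\psi_t)(Z_i)+\sum_A\bar\psi_{t,A}\{D_A-\sigma_A(t)\zeta_A\}.$$
The first sum has conditionally independent centred terms. By Lemma B.1, its second moment is at most $CN\,\mathbb E\|\psi_t-\bar\psi_t\|_2^2\le CN^{1-c}$.

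For the second sum, we use the mean central limit theorem (Goldstein, 2010). It states that a sum of independent centred variables $Y_i$, with total variance $\sigma^2$, is within $W_1$ distance $\sum_i\mathbb E|Y_i|^3/\sigma^2$ of $\mathcal N(0,\sigma^2)$. For centred Bernoulli variables, this bound is at most one. The quantile coupling of Step 3 attains the $W_1$ distance, so
$$\mathbb E\big(|D_A-\sigma_A(t)\zeta_A|\ \big|\ \mathcal H,\mathcal D_N\big)\le1.$$
There are $O(N^{1/4})$ cells of equal measure, and hence $\sum_A|\bar\psi_{t,A}|\le CN^{1/4}$. We conclude that $\mathbb E|S_j-X(t_j)|\le CN^{1/2-c}$.

Given $\mathcal H$, $S_j$ is a sum of $N$ independent terms with mean $\bar p_t\,\mathbb P_{w_t}\psi_t=0$, so $\mathbb ES_j^2\le CN$. Also $\mathbb E(n_j-N\bar p_t)^2\le N$. On $\{n_j\ge N/2\}$, replacing $S_j/n_j$ by $S_j/(N\bar p_t)$ thus costs at most $C/N$ in expectation. With (E.3), we obtain, for some $c_2\in(0,\kappa]$,
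$$\mathbb E\Big(1\{n_j\ge N/2\}\,\Big|\beta_{t_j}+\frac{S_j}{n_j}-Q_0(t_j)\Big|\Big)\le CN^{-1/2-2c_2}.\tag{E.5}$$

**Step 4: Conclusion.** Call pass $j$ *good* if $n_j\ge N/2$, $e_j\le N^{-\kappa}$ and the absolute value in (E.5) is at most $N^{-1/2-c_2}$. By (E.1) and (E.5), each pass is good with probability $1-o(1)$, uniformly in $j$, $f$, $w_\star$ and $q$. By Markov's inequality for the fraction of bad passes, at least $2L$ passes are good with probability $1-o(1)$.

A good pass satisfies
$$|y_j-Q_0(t_j)|\le2N^{-1/2-c_2},\qquad|v_j-V(w_\star)|\le N^{-\kappa}+C\eta^3.$$
The second bound carries over to the median $\widetilde V$. By the first bound and Lemma E.1,
$$|\widetilde\beta-Q_0(0)|\le4(12e)^LN^{-1/2-c_2}=o(N^{-1/2}),$$
because $L=o(\log N)$. Together with (E.4), this proves (3.1). By (A2) and (A3), the Berry–Esseen theorem applies uniformly to $\mathbb P_N\psi_{w_\star}$, which gives the coverage statement. $\square$

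## F Proofs for Section 3.3

Let $\beta^0(w)=\mathbb P_wb_1$. Let $f_0$ return $\mathbb P_nb_1$ and the clipped empirical variance of $b_1$.

### F.1 Proof of Theorem 4(i)

Put $J=\lceil\log_2(2/\delta)\rceil\to\infty$, $\mu=(1/2-\kappa)/2$ and $\lambda=N^{-1/2+\mu}=N^{-\kappa-\mu}$. Write $c_0$ for the constant in the statement. The hypothesis on $M$ gives $J^M\le N^{2c_0}$. The constants $C$ below do not depend on $c_0$, which we choose small compared with $\mu/C$.

**Step 1: A rarely simulated population.** For $\sigma\in\{-1,1\}^J$, let
$$w_\sigma=J^{-s/d-2}\sum_{k\le J}\sigma_kb_k\in\mathcal W_s(\Xi),\qquad x_\sigma=\mathbb P_{w_\sigma}b_{(J)}.$$
By (B.1), the $2^J$ balls of radius $cJ^{-s/d-2}$ around the $x_\sigma$ are disjoint for a small constant $c$. Under the prior, one of them contains $\mathbb P_nb_{(J)}$ with probability at most $2^{-J}\le\delta/2$. Let $w_\star$ and $x_\star$ correspond to this ball, and put
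$$y(x)=\frac{\sum_{k\le J}(x_k-x_{\star k})^2}{4C_\infty^2J}.$$
Every sample has $y(\mathbb P_nb_{(J)})\in[0,1]$. The ball is $\{y<y_0\}$ for some $y_0\ge J^{-C}$.

**Step 2: Admissible pairs.** For a polynomial $g$ of degree at most $M$, write $\hat y=y(\mathbb P_nb_{(J)})$ and define
$$\beta^g(w)=\beta^0(w)+\lambda\,g\{y(\mathbb P_wb_{(J)})\},\qquad f_g=f_0+\big(\lambda\,g(\hat y)\,1\{\hat y\ge y_0\},\ 0\big).$$
Suppose that the coefficients of $g$ are at most $\log N$ in absolute value. We check that $(\beta^g,f_g)$ is admissible.

On the complex discs of (A1), $|\mathbb P_{w+zh}b_k|\le2C_\infty$, so $|y|\le3$. There, $g\circ y$ and its first two derivatives are bounded by $C^MJ^C\log N\le N^{Cc_0}$. The perturbation $\beta^g-\beta^0$ has EIF
$$\lambda\,\nabla(g\circ y)(\mathbb P_wb_{(J)})^{\mathsf T}(b_{(J)}-\mathbb P_wb_{(J)}).$$
Its contribution to each bound in (A1)–(A3) is therefore at most $\lambda N^{Cc_0}=o(1)$.

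By Hoeffding's inequality, outside an event of probability $\delta/2$, the empirical means of $b_1^2,b_1,\dots,b_J$ are all within $C\sqrt{J/N}$ of their expectations. If also $\hat y\ge y_0$, Taylor's theorem gives
$$e(f_g)\le\lambda N^{Cc_0-1/2}+C\sqrt{J/N}+\lambda N^{Cc_0}\le N^{-\kappa}.$$
The two exceptional events have total probability at most $\delta$, as required.

**Step 3: The passes do not determine $g(0)$.** Give $g$ independent standard normal coefficients. Extend the procedure arbitrarily to answers outside the output range, and condition on $\mathcal D_N$ and on its internal randomness.

Each pass reveals at most one value $g(y_i)$, at a point $y_i\in[y_0,1]$ determined by the earlier answers. We may reveal further values so that there are exactly $M$. By successive Gaussian conditioning, the coefficient vector remains Gaussian given the answers. Its covariance is the orthogonal projection on the polynomials that vanish at $y_1,\dots,y_M$.

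One such polynomial is $Q(y)=\prod_i(y-y_i)$. Its coefficient vector has norm at most $2^M$, and $|Q(0)|\ge y_0^M$. The conditional standard deviation of $g(0)$ is therefore at least $(y_0/2)^M\ge N^{-Cc_0}$.

Now $\beta^g(w_\star)=\beta^0(w_\star)+\lambda g(0)$. A normal variable lies at least half a standard deviation from any given point with probability above $0.6$. With at least this probability,
$$|\check\beta-\beta^g(w_\star)|\ge\tfrac12\lambda N^{-Cc_0}\ge N^{-1/2+c_0}.$$
All coefficients are at most $\log N$ with probability $1-o(1)$. Hence some fixed admissible pair produces this error with probability at least $1/2$. $\square$

**Remark F.1.** Suppose that $\log(1/\delta)=N^{o(1)}$ and that (A1) is replaced by bounds on finitely many real derivatives. Take $g(y)=\phi(y/y_0)$, where $\phi$ is smooth, is supported in $(-1,1)$ and has $\phi(0)=1$. Each derivative of $\beta^g-\beta^0$ of fixed order is at most $\lambda N^{o(1)}=o(1)$, and $f_g=f_0$. The two estimands share one accurate network but differ by $\lambda\gg N^{-1/2}$ at $w_\star$. No number of passes can then suffice.

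### F.2 Proof of Theorem 4(ii)

Let $c_0=(1/2-s/d)/16$ and $K=\lceil N^{1/4}\rceil$, so that $K^{1/2-s/d}\ge N^{4c_0}$. Suppose that $\kappa\le c_0$ and $\log(1/\delta)\le N^{c_0}$.

Let $\mathcal A$ be the event that the empirical means of $b_1^2,b_1,\dots,b_K$ are within $K^{-1/2}$ of their expectations. Hoeffding's inequality gives $\pi(\mathcal A^c)\le\delta/2$. On $\mathcal A$, Bessel's inequality and the density bound give $|\mathbb P_nb_{(K)}|\le C$.

Let $h=K^{-1/2}\sum_{k\le K}\sigma_kb_k$, with independent uniform signs. For each task in $\mathcal A$, Hoeffding's inequality over the signs gives
$$\Pr\nolimits_\sigma(|\mathbb P_nh|>N^{c_0}K^{-1/2})\le2\exp(-cN^{2c_0})\le\delta/8.$$
By Markov's inequality, at least three quarters of the sign vectors satisfy
$$\pi(\mathcal A,\ |\mathbb P_nh|>N^{c_0}K^{-1/2})\le\delta/2.$$
By the grid argument of Lemma B.1(i), at least three quarters satisfy $\|h\|_\infty\le C\sqrt{\log K}$. Fix a sign vector with both properties.

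Put $\lambda=N^{-1/2-3c_0}K^{1/2}$ and $\beta^1(w)=\beta^0(w)+\lambda\mathbb P_wh$. Since $\lambda\|h\|_\infty\to0$ and $\lambda K^{1/d}\to0$, this estimand satisfies (A1)–(A3). Outside an event of probability $\delta$, the error of $f_0$ for $\beta^1$ is at most
$$\sqrt N\lambda|\mathbb P_nh|+C(K^{-1/2}+\lambda)\le N^{-2c_0}+CN^{-1/8}\le N^{-\kappa}.$$
Thus $(\beta^0,f_0)$ and $(\beta^1,f_0)$ are both admissible.

Finally, $w_\star=\Xi K^{-s/d}h$ belongs to $\mathcal W_s(\Xi)$, and (B.1) gives $\mathbb P_\star h\ge cK^{-s/d}$. Hence
$$\beta^1(w_\star)-\beta^0(w_\star)\ge cN^{-1/2+c_0}.$$
The procedure sees the same data and the same network under both pairs. For one of them, its error is at least half of this gap with probability at least $1/2$. This proves the claim with constant $c_0/2$. $\square$
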